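# A Short Proof That Stepwise-Decomposable Decision Networks Can Be Evaluated Locally

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the theorem of Zhang, Qi and Poole that a stepwise-decomposable decision network, with finite frames and additive real utilities, can be evaluated decision by decision, each step using only one portion of the network. We derive the theorem from a single inequality.

Each value function $f$ is replaced by the factor $1+\varepsilon f$, where $\varepsilon^2=0$. This encoding is known. We combine it with the lexicographic order, which is total, is preserved under multiplication by non-negative elements, and makes all the factors non-negative. A decision can then be eliminated by the distributive law alone. The proof needs no conditional independence, no division and no arc reversal, and it is the same whether or not the network is smooth. The original tail-and-body theorem for smooth networks follows as a special case.

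**Key words:** decision networks, influence diagrams, stepwise-decomposability, dual numbers, evaluation.

## 1 Introduction

Stepwise-decomposable decision networks (Zhang, Qi and Poole 1993) generalize the influence diagrams of Howard and Matheson (1984). Their decisions need not be totally ordered, information may be forgotten, and there may be several value nodes. The main result about them, for variables with finite frames, is that an optimal policy can be found by repeatedly cutting off a portion of the network that contains one decision and solving that portion by itself.

The original proof has two stages. The first uses conditional independence to split a *smooth* network into a tail and a body. The second uses arc reversals to make a network smooth. Later methods avoid arc reversal by carrying unnormalized probabilities alongside the utilities. One then has to know that the probability part does not depend on the decision being optimized (see Jensen, Jensen and Dittmer 1994).

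In this paper we treat a probability and a utility as one element of a totally ordered ring, and maximize in that ring. The only numerical property that has to survive a step is non-negativity. The fact that probabilities sum to one is needed only to translate the problem into the ring.

The paper has three parts. Part I gives an example and the definitions. Part II proves the inequality (Theorem 1). From it we deduce the tail-and-body theorem, which is Theorem 1 of Zhang, Qi and Poole (our Theorem 2), and the evaluation theorem for all stepwise-decomposable networks (our Theorem 3). Their smoothing subroutine is not needed, and we do not reprove its correctness. Part III discusses related work and gives a summary. The proofs use no outside results.

# Part I. Decision networks

Section 2 shows the idea on an example. Sections 3 and 4 recall the concepts of Zhang, Qi and Poole (1993).

## 2 The idea intuitively

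Suppose it will `rain` with probability 0.3. The `forecast` is "wet" with probability 0.8 if it will rain, and with probability 0.1 otherwise. After hearing the forecast, one decides whether to carry an `umbrella`. The value $f$ is $-1$ for carrying it, $-5$ for being caught in the rain without it, and 0 otherwise.

Multiply the two probability tables by $1+\varepsilon f$ and sum out `rain`. This gives the following table.

| | carry | leave |
|---|---|---|
| wet | $0.31-0.31\varepsilon$ | $0.31-1.20\varepsilon$ |
| dry | $0.69-0.69\varepsilon$ | $0.69-0.30\varepsilon$ |

Think of $\varepsilon$ as a positive infinitesimal and take the larger entry in each row. This selects the optimal policy, which is to carry the umbrella when the forecast is wet. The selected entries add up to $1-0.61\varepsilon$, and $-0.61$ is the optimal expected value. The network is not smooth, because of the arc from `rain` to `forecast`, but that arc was never reversed.

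## 3 Formal definitions

A *decision network* $\mathcal N$ is a finite acyclic directed graph with random nodes $C$, decision nodes $D$ and childless value nodes $U$, together with the data below. We write $\pi(x)$ for the set of parents of $x$, and call the members of $Y=C\cup D$ *variables*.

1. Each variable $x$ has a finite non-empty frame $\Omega_x$. For $B\subseteq Y$ we put $\Omega_B=\prod_{x\in B}\Omega_x$.
2. Each $c\in C$ has a non-negative table $P(c|\pi(c))$ with $\sum_c P(c|\pi(c))=1$.
3. Each $v\in U$ has a real function $f_v(\pi(v))$.

Zero probabilities and negative values are allowed, and the graph need not be connected.

A *decision function* for $d$ is a map $\gamma:\Omega_{\pi(d)}\to\Omega_d$. Its indicator $\chi_\gamma$ is 1 when $d=\gamma(\pi(d))$ and 0 otherwise. A *policy* $\delta=(\delta_d)_{d\in D}$ has one decision function for each decision. Its *expected value* is

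$$E_\delta[\mathcal N]=\sum_Y P_\delta\sum_{v\in U}f_v,\qquad\text{where}\quad P_\delta=\prod_{c\in C}P(c|\pi(c))\prod_{d\in D}\chi_{\delta_d}.$$

Here $\sum_Y$ runs over all values of the variables in $Y$. A policy is *optimal* if it attains $E[\mathcal N]=\max_\delta E_\delta[\mathcal N]$.

## 4 Stepwise-decomposable decision networks

Let $H$ be the undirected graph on $Y$ in which two variables are adjacent if one is a parent of the other or they have a common child of any type. We call $H$ the *graph* of $\mathcal N$. It is the moral graph with the value nodes left out. Leaving them out changes no separation between variables, since the neighbours of a value node are pairwise adjacent.

For a decision $d$, let $S=\pi(d)$, let $T$ be the connected component of $H-S$ that contains $d$, and let $Z=T-\{d\}$. A set is *complete* if its members are pairwise adjacent. The set $S$ is complete, and by the definition of a component,

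$$\text{every complete set that meets } T \text{ lies in } T\cup S. \tag{1}$$

The decision $d$ is a *candidate* if $T$ contains no other decision and no parent of another decision. This notion depends only on $H$ and the parent sets of the decisions.

Let $U_T$ be the set of value nodes with a parent in $T$. The *body* with respect to a candidate $d$ is, as a directed graph, the result of deleting $T\cup U_T$ and adding one value node with parent set $S$. A network is *stepwise-decomposable* if it has no decisions, or has a candidate whose body is stepwise-decomposable.

The following lemma restates this recursion in terms of $H$, and shows that any candidate may be chosen at each step.

**Lemma 1**

1. *The graph of the body with respect to a candidate is $H-T$.*
2. *Start with the graph of a stepwise-decomposable network, and repeatedly delete the set $T$ of any current candidate. As long as a decision remains, there is a candidate.*

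**Proof:** An edge between surviving variables could be lost only through the deletion of a common child. By (1), both its ends then lie in $S$, so the new value node restores it. No edge is gained, since $S$ is already complete. This proves the first statement.

Say that a decision $d'$ is *clear of* a decision $d''$ if every path from $d'$ to $\{d''\}\cup\pi(d'')$ meets $\pi(d')$. A candidate is a decision that is clear of all the others. Deleting $T$ does not change this relation among the surviving decisions: a path can enter and leave $T$ only through the complete set $S$, so its visits to $T$ can be cut out. By the first statement, stepwise-decomposability therefore provides a list of the decisions in which each is clear of all later ones. At any stage, the first survivor in this list is a candidate. □

# Part II. Evaluating decision networks

Section 5 rewrites expected values as sums of products, and section 6 eliminates one decision from such a sum. Section 7 specializes the result to smooth networks. Section 8, which does not depend on section 7, treats the general case.

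## 5 Weighted networks

The *dual numbers* are the expressions $a+b\varepsilon$ with $a$ and $b$ real. They form a commutative ring under the rule $\varepsilon^2=0$. We order them lexicographically:

$$a+b\varepsilon\le a'+b'\varepsilon\quad\text{if}\quad a<a',\ \text{ or } a=a' \text{ and } b\le b'.$$

This order is total and is preserved by addition. Moreover, the product of two non-negative elements,

$$(a+b\varepsilon)(a'+b'\varepsilon)=aa'+(ab'+a'b)\varepsilon,$$

is non-negative. This is clear if $aa'>0$. If, say, $a=0$, then $b\ge0$ and the product is $a'b\varepsilon\ge0$. So inequalities may be added, and multiplied by non-negative elements, just as for real numbers.

A *weighted network* $\mathcal W$ consists of

1. an undirected graph $H$ on a finite set $Y$ of variables with finite non-empty frames;
2. a set $D\subseteq Y$ of decisions, each with a set $\pi(d)\subseteq Y-\{d\}$ such that $\{d\}\cup\pi(d)$ is complete; and
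3. a finite list $\Phi$ of *factors*. A factor is a function of a complete set of variables, called its *scope*, whose values are non-negative dual numbers.

Policies and candidates are defined as before. The *weight* of a policy is

$$w_\delta[\mathcal W]=\sum_Y\ \prod_{\phi\in\Phi}\phi\ \prod_{d\in D}\chi_{\delta_d}.$$

A decision network $\mathcal N$ gives a weighted network $\widehat{\mathcal N}$ with the same graph $H$ and the same decisions. Its factors are the tables $P(c|\pi(c))$ and the functions $1+\varepsilon f_v$. The latter are positive whatever the sign of $f_v$.

**Lemma 2** *For every decision network $\mathcal N$ and policy $\delta$, we have $w_\delta[\widehat{\mathcal N}]=1+\varepsilon E_\delta[\mathcal N]$.*

**Proof:** Since $\varepsilon^2=0$, we have $\prod_v(1+\varepsilon f_v)=1+\varepsilon\sum_v f_v$. So the weight is $\sum_Y P_\delta+\varepsilon E_\delta[\mathcal N]$. Summing out the variables, children before parents, gives $\sum_Y P_\delta=1$. □

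## 6 Eliminating one decision

Let $d$ be a candidate in a weighted network $\mathcal W$. Let $\Phi_T$ be the list of factors whose scopes meet $T$. By (1), they involve only variables in $T\cup S$. Define

$$M(S,d)=\sum_Z\ \prod_{\phi\in\Phi_T}\phi,\qquad M^*(S)=\max_{\alpha\in\Omega_d}M(S,\alpha). \tag{2}$$

Call a decision function $\gamma$ *greedy* if $M(s,\gamma(s))=M^*(s)$ for all $s\in\Omega_S$. The maximum exists, and hence so does a greedy function, because the order is total.

Obtain $\mathcal W'$ from $\mathcal W$ by deleting $T$ and replacing the factors in $\Phi_T$ by the single factor $M^*$. This is again a weighted network, since $S$ is complete and $M^*\ge0$.

**Theorem 1** *Let $d$ be a candidate in a weighted network $\mathcal W$. For every policy $\delta'$ of $\mathcal W'$ and every decision function $\gamma$ for $d$,*

$$w_{(\delta',\gamma)}[\mathcal W]\le w_{\delta'}[\mathcal W'],$$

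*with equality if $\gamma$ is greedy.*

**Proof:** Let $A$ be the product of the factors outside $\Phi_T$ and the indicators of $\delta'$. Then $A\ge0$. Since $d$ is a candidate, $A$ involves no variable in $T$. Summing first over $Z$ and then over $d$, we get

$$w_{(\delta',\gamma)}[\mathcal W]=\sum_{Y-T}A\cdot M(S,\gamma(S))\ \le\ \sum_{Y-T}A\cdot M^*(S)=w_{\delta'}[\mathcal W'].$$

If $\gamma$ is greedy, the two sums agree term by term. □

## 7 Evaluating smooth networks

A decision network $\mathcal N$ is *smooth* at a candidate $d$ if no arc goes from $T$ to $S$. Its *tail* $\mathcal N_{II}$ consists of the nodes in $T\cup U_T$, with their tables and functions, and of the nodes in $S$, taken as roots without probabilities. Put

$$e(S,d)=\sum_Z\ \prod_{c\in Z}P(c|\pi(c))\sum_{v\in U_T}f_v.$$

Under a decision function $\gamma$, the *conditional expected value* of the tail given $S=s$ is $e(s,\gamma(s))$. The function $\gamma$ is *optimal for the tail* if it maximizes $\sum_s e(s,\gamma(s))$. Since the values $\gamma(s)$ can be chosen separately, this happens exactly when each $\gamma(s)$ maximizes $e(s,\cdot)$.

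The body becomes a decision network $\mathcal N_I$ when its old nodes keep their tables and functions, and its new value node is given the function $E[\mathcal N_{II}|S]=\max_\alpha e(S,\alpha)$.

**Theorem 2** (Zhang, Qi and Poole 1993) *Let $\mathcal N$ be a decision network that is smooth at a candidate $d$. Then*

1. *if $\delta_I^o$ is optimal for $\mathcal N_I$ and $\delta_{II}^o$ is optimal for $\mathcal N_{II}$, the policy $(\delta_I^o,\delta_{II}^o)$ is optimal for $\mathcal N$; and*
2. *$E[\mathcal N]=E[\mathcal N_I]$.*

**Proof:** Take $\mathcal W=\widehat{\mathcal N}$. By (1) and smoothness, no variable outside $T$ has a parent in $T$. So $\Phi_T$ consists of the factors of the nodes in $Z\cup U_T$. Once $S$ and $d$ are fixed, these nodes form a decision network without decisions, and Lemma 2 gives $M=1+\varepsilon e$.

Hence $\delta^o_{II}$ is greedy and $M^*=1+\varepsilon E[\mathcal N_{II}|S]$, so that $\mathcal W'=\widehat{\mathcal N_I}$. By Theorem 1 and Lemma 2, for all $\delta_I$ and $\delta_{II}$,

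$$E_{(\delta_I,\delta_{II})}[\mathcal N]\le E_{\delta_I}[\mathcal N_I]=E_{(\delta_I,\delta_{II}^o)}[\mathcal N].$$

Maximizing over $\delta_I$ gives both statements. □

## 8 Evaluating networks that need not be smooth

Theorem 1 does not mention smoothness, so it can be iterated directly.

> **Procedure ELIMINATE**
>
> - Input: a stepwise-decomposable decision network $\mathcal N$.
> - Output: an optimal policy $\delta^o$ and the number $E[\mathcal N]$.
>
> 1. Set $\mathcal W=\widehat{\mathcal N}$.
> 2. **While** a decision remains,
>    - choose any candidate $d$ and compute $M$ and $M^*$ by (2),
>    - record a greedy function $\delta_d^o$, and
>    - replace $\mathcal W$ by $\mathcal W'$.
> 3. Sum the product of the remaining factors over the remaining variables, and call the result $w$. Return $\delta^o$ and the coefficient of $\varepsilon$ in $w$.

**Theorem 3** *For every stepwise-decomposable decision network, smooth or not, ELIMINATE returns an optimal policy and the optimal expected value. Each pass determines one decision function from factors on its own portion $T\cup S$, and no later step uses the variables in $T$.*

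**Proof:** By Lemma 1, the loop finds a candidate whenever it needs one. Each pass removes one decision, and $w$ is the weight of the empty policy in the final network. Applying Theorem 1 once for each pass gives $w_\delta[\widehat{\mathcal N}]\le w=w_{\delta^o}[\widehat{\mathcal N}]$ for every policy $\delta$. By Lemma 2, this reads

$$1+\varepsilon E_\delta[\mathcal N]\ \le\ w\ =\ 1+\varepsilon E_{\delta^o}[\mathcal N].$$

So $\delta^o$ is optimal and $w=1+\varepsilon E[\mathcal N]$. The last sentence of the theorem holds by the construction of $M$ and $\mathcal W'$. □

This completes the proof of the main result. We add two observations which show that the change of representation loses nothing.

First, the numerical work can still be handed to a routine for summing products of real tables. If the factors in $\Phi_T$ are $p_i+\varepsilon u_i$, then

$$M=\sum_Z\prod_i p_i+\varepsilon\sum_j\sum_Z u_j\prod_{i\ne j}p_i,$$

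and the variables in $Z$ may be summed out in any order.

Second, what is left of a decision network after one step can be written as an ordinary decision network, even without smoothness. We use the form of body given by Zhang (1998).

Let $d$ be a candidate of $\mathcal N$, and let $K$ be the set of ancestors of $S$ that lie in $T$. By acyclicity, $d\notin K$. Put $L=Z-K$. Any parent in $T$ of a node in $K\cup S$ belongs to $K$. So $\Phi_T$ consists of the factors of the nodes in $L\cup U_T$, together with some probability tables that involve only $S\cup K$. Let $q(S,K)$ be the product of the latter, and put

$$g=\sum_L\prod_{c\in L}P(c|\pi(c))\sum_{v\in U_T}f_v,\qquad m(S)=\sum_Kq,\qquad \bar e(S,d)=\frac1m\sum_K qg,$$

with $\bar e=0$ where $m=0$. Obtain $\mathcal B$ from $\mathcal N$ by deleting $\{d\}\cup L\cup U_T$ and adding a value node with parent set $S$ and function $\max_\alpha\bar e(S,\alpha)$. No surviving node loses a parent, so $\mathcal B$ is a decision network.

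**Corollary 1** *Let $d$ be a candidate of a decision network $\mathcal N$, and let $\gamma^o(s)$ maximize $\bar e(s,\cdot)$ for every $s$. Then for every policy $\delta'$ of $\mathcal B$ and every decision function $\gamma$ for $d$,*

$$E_{(\delta',\gamma)}[\mathcal N]\le E_{\delta'}[\mathcal B]=E_{(\delta',\gamma^o)}[\mathcal N].$$

**Proof:** Take $\mathcal W=\widehat{\mathcal N}$. Apply Lemma 2 to the nodes in $L\cup U_T$, with $S$, $K$ and $d$ fixed. This gives $M=\sum_K q\,(1+\varepsilon g)=m\,(1+\varepsilon\bar e)$, where both sides vanish if $m=0$. Hence $\gamma^o$ is greedy and $M^*=(\sum_K q)(1+\varepsilon\max_\alpha\bar e(S,\alpha))$. Summing out $K$ now shows that $w_{\delta'}[\widehat{\mathcal B}]=w_{\delta'}[\mathcal W']$. Theorem 1 and Lemma 2 give the claim. □

# Part III. Related work and Summary

## 9 Related work

The evaluation theorem, and the notions of candidate, tail, body and smoothness, are taken from Zhang, Qi and Poole (1993). Their proof of the smooth case uses the theorem that m-separation implies conditional independence, a factorization lemma stated without proof, and an analysis of semi-decision networks. Their general case also needs the validity of arc reversal, and a proof that smoothing terminates and preserves stepwise-decomposability. The theory is developed further by Zhang (1994) and by Zhang, Qi and Poole (1994), whose proofs we have not compared with ours line by line. Zhang (1998) states the decomposition in Corollary 1 for no-forgetting diagrams.

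For real factors, Theorem 1 is the familiar step of variable elimination (Shenoy 1992; Poole and Mackworth 2017, section 9.3.3). Madsen and Jensen (1999) point out that an additive decomposition of the utility is a main source of difficulty, and that the difficulty disappears when the decomposition is multiplicative. Our proof lets the multiplicative argument serve, unchanged, for additive utilities.

Jensen, Jensen and Dittmer (1994) handle additive utilities without arc reversal, for totally ordered decisions. Their proof divides utility potentials by probability potentials, with a convention for $0/0$. It also relies on a lemma, stated without proof, that the marginalized probability potential is constant in the decision being eliminated. The proof of Theorem 3 needs neither device.

Lauritzen and Nilsson (2001; see also Nilsson and Lauritzen 2000) solve *soluble* diagrams one decision at a time. They obtain optimality from d-separation, and locality from a separate junction tree argument. Here one inequality gives both. We make no claim about soluble diagrams that are not stepwise-decomposable.

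The closest work algebraically is that of Mauá, de Campos and Zaffalon (2012). They combine pairs by the rule $(p,u)(q,v)=(pq,pv+qu)$. This is dual-number multiplication, also known from the expectation semiring of Eisner (2002). Our Lemma 2 is Proposition 12 in the arXiv version of their paper. They rescale utilities to be non-negative and order pairs componentwise. That order is partial, and their algorithm, which handles arbitrary diagrams, carries sets of undominated pairs. To use their order in (2), one would have to prove at every step that a greatest element exists.

Cho, Gouwar and Holtzen (2025) put a total order on the same pairs in order to compare complete policies, but they compare the utility part first. That order would not support Theorem 1. It places $1$ below $\frac12+\varepsilon$, and multiplication by $1+4\varepsilon$ reverses the comparison, giving $1+4\varepsilon$ and $\frac12+3\varepsilon$.

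Thus the encoding and the elimination step are both known, and the lexicographic order on dual numbers is standard algebra. Our contribution is to use that order, with the probability part first, to prove the evaluation theorem. We know of no earlier proof that does so.

## 10 Summary

This paper has given a short proof that stepwise-decomposable decision networks with finite frames can be evaluated one decision and one portion at a time.

First, the sum of the value functions was turned into a product of non-negative dual numbers (Lemma 2). Second, a candidate was eliminated by summing over its portion and taking a pointwise maximum (Theorem 1). Third, since this step leaves a problem of the same kind, it was repeated until no decision remained (Lemma 1 and Theorem 3). Smoothness plays no part in this argument. When it holds, the new factor has the form $1+\varepsilon f$ and can be read as a value node, which gives the tail-and-body theorem (Theorem 2).
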